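# Optimal vaccinations in homogeneous populations: periodic cordons and perfect codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of allocating a perfect vaccine so as to minimize the effective reproduction number $R_e$ in a homogeneous population with short-range contacts. This problem is in general neither convex nor concave. We solve it exactly in three situations, in which the optimal strategies break the symmetry of the population.

Our main result concerns a population on a line, where each individual infects uniformly within a fixed distance. For every basic reproduction number $R_0\geq 2.39$, the cheapest way to reach herd immunity is a periodic array of fully vaccinated cordons, each strictly narrower than the range of the infection. We give their width, period and cost in closed form, and prove uniqueness among periodic strategies. On regular graphs, we prove a lower bound on the cost which is attained exactly by perfect error-correcting codes. This gives the first part of the Pareto frontier for lattices of every dimension. Finally, we compute the whole Pareto frontier of the cycle graph when its length is a multiple of six, and find the budgets for which a *cordon sanitaire* is optimal.

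## 1. Introduction

### 1.1. Vaccination in homogeneous populations

In the kernel model of Delmas, Dronnier and Zitt [3, 6], which extends the metapopulation model of Hill and Longini [8], the number $\mathrm k(x,y)$ measures the transmission from individuals with trait $y$ to those with trait $x$. A vaccination strategy is a $[0,1]$-valued function $\eta$, giving the **fraction of non-vaccinated** individuals. Its loss $R_e(\eta)$ is the spectral radius of the operator with kernel $\mathrm k(x,y)\eta(y)$, and its cost is the vaccinated fraction of the population. The best trade-offs between cost and loss form the *Pareto frontier*.

Suppose that all individuals play the same role. Uniform vaccination then reaches herd immunity, that is $R_e\leq1$, at cost $1-1/R_0$. If the kernel is positive semi-definite, then $R_e$ is convex [2, 4] and nothing does better [5, Proposition 5.4]. Explicit solutions for several other convex or concave models are given in [5].

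The simplest models of local contact, namely nearest neighbours on a lattice and uniform contacts within a given distance, are neither convex nor concave. A natural candidate there is a *cordon sanitaire*, that is, a strategy which disconnects the non-vaccinated population. It is proved in [6] that such a strategy is never the worst one. The goal of this paper is to find the best one.

### 1.2. Periodic cordons are the best strategy on the line

Let the population be uniformly spread on $\mathbb R$, with a kernel proportional to $\mathbb 1_{\{|x-y|\leq r\}}$. We prove in Theorem 3.1 that the best strategy with cost $c\in[1/2,1)$ achieves:

$$
\frac{R_e}{R_0}=\frac{1-c}{6c-4\sqrt c+2(1+c)\arcsin\dfrac{1-c}{1+c}}. \tag{1}
$$

It alternates fully vaccinated cordons and non-vaccinated blocks. The competitors are all measurable strategies, with no assumption of periodicity. The optimal cordons are narrower than $r$, so the infection can still cross them.

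*Example 1.1 (Cost of herd immunity).* Formula (1) and Theorem 3.1 give the following rounded values.

| $R_0$ | Uniform cost | Optimal cost | Width of a cordon | Width of a block |
|---|---|---|---|---|
| 2.38 | 58.0% | 50.0% | $0.715\,r$ | $0.715\,r$ |
| 4.22 | 76.3% | 66.7% | $0.904\,r$ | $0.452\,r$ |
| 8.12 | 87.7% | 80.0% | $0.973\,r$ | $0.243\,r$ |

The closest earlier result is due to Antoniuk and Reiher [1]. They minimize the measure of the pairs at distance at most $r$ inside a set of given density, and periodic unions of intervals are also extremal for their problem. This amounts to using a constant test function in the variational formula for $R_e$. It gives neither the optimal loss nor the optimal period: at $c=1/2$ it gives $R_e/R_0\geq\sqrt2-1$, whereas (1) is approximately $0.420$.

The difficulty for $R_e$ is that the principal eigenfunction depends on the whole strategy. We use two greedy colourings to assign to each individual of an arbitrary strategy a position in an optimal block. This allows us to transplant the eigenfunction of the optimal strategy. Our method does not cover all budgets, and the case $c<1/2$ is left open.

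### 1.3. Perfect codes are the best strategy on regular graphs

Let the next-generation matrix be the adjacency matrix of a $d$-regular graph, so that $R_0=d$. A *perfect code* is an independent set $S$ such that each node outside $S$ has exactly one neighbour in $S$. We prove in Theorem 4.2 that lowering $R_e$ to $\ell\in(0,d)$ costs at least:

$$
\frac{(d-\ell)(\ell+1)}{d(d+1)}.
$$

Equality holds exactly when $\ell\geq d-1$ and the vaccine is shared equally between the nodes of a perfect code. On the square lattice, all the vaccine should thus go to the knight's-move sublattice, until one fifth of the population is vaccinated.

### 1.4. A *cordon sanitaire* can be the best strategy

The running example of [6] is the cycle with $12$ nodes. Its Pareto frontier is explored numerically in [5, Section 2.4], where only its end point is computed analytically. We obtain the whole frontier in Theorem 4.4, which confirms the three regimes observed there. For this graph, some *cordon sanitaire* is Pareto optimal with cost $c$ if and only if $1/3\leq c\leq1/2$.

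### 1.5. Organization of the paper

Section 2 fixes the notations. Section 3 is devoted to the line, and Section 4 to regular graphs. In Section 5, we show that the continuous problem in higher dimension contains the sphere packing problem.

## 2. Setting, notations and previous results

### 2.1. The effective reproduction number

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Let $\mathrm k$ be a symmetric non-negative kernel whose integral operator $T_{\mathrm k}$ is bounded on $L^2$. We write $\Delta$ for the set of measurable functions from $\Omega$ to $[0,1]$. For $\eta\in\Delta$, let $R_e(\eta)$ be the spectral radius of $v\mapsto T_{\mathrm k}(\eta v)$, and set $R_0=R_e(\mathbb 1)$.

The number $R_e(\eta)$ is also the norm of the self-adjoint operator $\sqrt\eta\,T_{\mathrm k}\sqrt\eta$. It is therefore the best constant in:

$$
\iint \mathrm k(x,y)\,(\eta v)(x)\,(\eta v)(y)\,\mu(\mathrm dx)\mu(\mathrm dy)\leq R_e(\eta)\int\eta v^2\,\mathrm d\mu,\qquad v\geq0. \tag{2}
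$$

The function $R_e$ is non-decreasing. If $T_{\mathrm k}$ is compact and a positive $v\in L^2$ satisfies $T_{\mathrm k}(\eta v)=\ell v$ on $\{\eta>0\}$, with $\eta\neq0$, then $R_e(\eta)=\ell$.

Consider the kernel $\mathbb 1_{\{|x-y|\leq D\}}$ and an $L$-periodic strategy, with $L\geq 2D$. Then $R_e$ has the same value on $\mathbb R$ and on the circle $\mathbb R/L\mathbb Z$. In one direction, replace $v$ in (2) by $(\sum_j v(\cdot+jL)^2)^{1/2}$ and use the Cauchy–Schwarz inequality. In the other, restrict a periodic $v$ to a long interval.

### 2.2. The Pareto frontier

When $\mu$ is finite, the cost of $\eta$ is $C(\eta)=\mu(\Omega)^{-1}\int(1-\eta)\,\mathrm d\mu$. The optimal loss is:

$$
R_{e\star}(c)=\min\{R_e(\eta):\ C(\eta)\leq c\}.
$$

For bounded kernels, $R_{e\star}$ is continuous, decreases on an interval $[0,c_\star]$, and vanishes on $[c_\star,1]$; see [3, 6]. A strategy is *Pareto optimal* if $C(\eta)\leq c_\star$ and $R_e(\eta)=R_{e\star}(C(\eta))$. For a graph, $1-c_\star$ is the proportion of nodes in a largest independent set [6, Section 4.2].

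## 3. Optimal vaccination on the line

We state the main result in Section 3.1 and study the periodic strategy in Section 3.2. The lower bound on the cost is prepared in Section 3.3 and proved in Section 3.4. Section 3.5 treats the case of equality.

### 3.1. Periodic cordons are optimal

By a choice of the unit of length, we may take $\mathrm k(x,y)=\mathbb 1_{\{|x-y|\leq D\}}$ with the Lebesgue measure, so that $R_0=2D$. For $c\in[1/2,1)$, we set:

$$
f=\frac1{\sqrt c},\qquad \delta=\arcsin\frac{1-c}{1+c},\qquad a=3-2f+2\delta,\qquad w=\frac{a}{f^2-1},
$$

$$
p=a+w,\qquad D(c)=w+\delta.
$$

Let $\eta_c$ be the indicator function of $[0,a]+p\mathbb Z$. It vaccinates a fraction $w/p=c$ of the population.

**Theorem 3.1 (Periodic cordons are optimal).** *Let $c\in[1/2,1)$ and $D=D(c)$.*

1. *We have $R_e(\eta_c)=1$.*
2. *If $\eta\in\Delta$ and $R_e(\eta)\leq1$, then for every bounded interval $J$:*
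$$\int_J\eta\leq(1-c)(|J|+D).$$
3. *If $\eta\in\Delta$ is periodic with mean $1-c$, and $R_e(\eta)\leq1$, then $\eta$ is a.e. equal to a translate of $\eta_c$.*

*Remark 3.2.* The function $D(c)$ is continuous and tends to infinity as $c\to1$. It is increasing by Points 1 and 2. The theorem therefore gives the cost of herd immunity for every $R_0\geq2D(1/2)=2.382\ldots$

**Corollary 3.3 (The circle).** *On a circle of length $L\geq2r$, consider the kernel equal to $R_0/(2r)$ for points within distance $r$, and to $0$ otherwise. For $c\in[1/2,1)$, we have:*

$$
R_{e\star}(c)\geq\frac{R_0}{2D(c)}\qquad\text{and}\qquad\lim_{L\to\infty}R_{e\star}(c)=\frac{R_0}{2D(c)}.
$$

*The inequality is an equality if and only if $L$ is a multiple of $rp/D(c)$. In this case, the Pareto optimal strategies with cost $c$ are the rotations of $x\mapsto\eta_c(D(c)x/r)$.*

*Proof.* By scaling, we may assume that $r=D(c)$ and $R_0=2D(c)$. Everything but the limit then follows from Theorem 3.1. Dilating a strategy by a factor $\lambda\geq1$ multiplies $R_e$ by at most $\lambda$. To get the limit, dilate $\eta_c$ by $\lambda=L/(p\lfloor L/p\rfloor)$. ∎

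The right-hand side of (1) is $1/(2D(c))$. Since $w<D$, the optimal strategy does not disconnect the population.

### 3.2. The periodic strategy

We have $1<f\leq\sqrt2$, and:

$$
\sin\delta=\frac{f^2-1}{f^2+1},\qquad \tan\frac\delta2=\frac{f-1}{f+1},\qquad D=\frac{3-2f+(1+f^2)\delta}{f^2-1}.
$$

The inequality $\delta\geq\sin\delta$ gives $D\geq4-2\sqrt2$. The inequality $\delta\leq2\tan(\delta/2)$ gives $\delta\leq f-1$. Since $4(1+f^2)\leq5(1+f)$ on $[1,\sqrt2]$, it also gives $(1+f^2)\delta\leq5(f-1)/2$. We deduce that:

$$
2\delta<a\leq1\qquad\text{and}\qquad\frac76\leq D\leq\frac1{2(f-1)}. \tag{3}
$$

Set $\varphi(s)=f\cos s-\sin s$ for $s\in[0,\delta]$ and $\varphi(s)=1$ for $s\geq\delta$. Set also $\Phi(s)=\int_0^s\varphi$. The function $\varphi$ is continuous and decreases from $f$ to $1$ on $[0,\delta]$. On this interval:

$$
\varphi(\delta-s)=\cos s+f\sin s=1+\Phi(s)=-\varphi'(s). \tag{4}
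$$

In particular, $\Phi(\delta)=f-1$.

*Proof of Point 1.* Define $v_c(x)=\varphi(\min(x,a-x))$ on $[0,a]$, and extend it periodically to the other blocks. Its integral over a block is $a-2\delta+2(f-1)=1$.

By (3), a point $x\in[0,a]$ is in contact with its whole block. It is also in contact with an interval of length $(\delta-x)_+$ at the end of the previous block, and one of length $(\delta-a+x)_+$ at the start of the next block. It has no other contacts in $\{\eta_c>0\}$. Using (4) and $a>2\delta$, we get:

$$
T_{\mathrm k}(\eta_cv_c)(x)=1+\Phi\big((\delta-x)_+\big)+\Phi\big((\delta-a+x)_+\big)=v_c(x). \tag{5}
$$

We conclude with Section 2.1. ∎

### 3.3. Weights and multipliers

We shall give each non-vaccinated individual a *label* $t>0$. For $\eta_c$, a label $s\leq\delta$ stands for the position $s$ in a block, and a label $\delta+\sigma$ stands for the position $a-\sigma$. The labels in $(0,a)$ thus parametrize a block.

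For $s\in(0,\delta]$ and $\sigma>0$, we define a weight $\psi$ and two multipliers $\alpha$ and $\beta$:

$$
\begin{aligned}
\psi(s)&=\varphi(s), & \alpha(s)&=f-(f-\varphi(s))\,\varphi(\delta-s), & \beta(s)&=0,\\
\psi(\delta+\sigma)&=\varphi(\sigma), & \alpha(\delta+\sigma)&=0, & \beta(\delta+\sigma)&=f\,(\varphi(\sigma)-1).
\end{aligned}
$$

Both multipliers are non-negative, since $\alpha(s)\geq f(2-f)$. We have $\alpha(s)+\beta(2\delta-s)=-\varphi(s)\varphi'(s)$ on $(0,\delta)$, and thus:

$$
\int_0^\infty(\alpha+\beta)=\frac{f^2-1}{2}. \tag{6}
$$

In a pair of labels $(t,t')$, the first one always belongs to the individual on the left. We set:

$$
X(t,t')=\psi(t)\psi(t')-\beta(t)-\alpha(t'),
$$

$$
\mathcal A=\{t<t',\ t\leq\delta\}\cup\{\delta<t'<t\},\qquad \mathcal B=\{t'\leq\delta<t,\ t+t'\leq2\delta\},\qquad e=\mathbb 1_{\mathcal A\cup\mathcal B}.
$$

For $\eta_c$ and labels in $(0,a)$, the set $\mathcal A$ describes the contacts inside a block, and $\mathcal B$ the contacts across a cordon.

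**Lemma 3.4.** *We have $X\leq0$ on $\mathcal B$, and $X\geq0$ outside $\mathcal A\cup\mathcal B$. Moreover, $X\neq0$ a.e. outside $\mathcal A$.*

*Proof.* The complement of $\mathcal A$ has three parts. If $t'=s\leq t\leq\delta$, then:

$$X\geq\varphi(s)-\alpha(s)=(f-\varphi(s))\,\Phi(s)>0.$$

If $t=\delta+\sigma\leq t'$, then:

$$X\geq\varphi(\sigma)-f(\varphi(\sigma)-1)\geq f(2-f)>0.$$

If $t=\delta+\sigma$ and $t'=s\leq\delta$, then:

$$X=(f-\varphi(s))\,\big(\varphi(\delta-s)-\varphi(\sigma)\big).$$

This last quantity has the sign of $s+\sigma-\delta$. ∎

We now collect the contribution of the pairs whose largest label is $t$:

$$
q(t)=\int_0^t\big[(eX)(t,t')+(eX)(t',t)\big]\,\mathrm dt'+D\,(\alpha+\beta)(t)-\frac{1+\psi(t)^2}{2},\qquad I(t)=\int_0^tq.
$$

**Lemma 3.5.** *We have $I(a)=0$, and $I(t)>0$ for every other $t>0$.*

*Proof.* Equation (5) gives:

$$\iint_{(0,a)^2}e(t,t')\,\psi(t)\psi(t')\,\mathrm dt\,\mathrm dt'=\frac12\int_0^a\psi^2.$$

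We also have $\int_0^ae(t,t')\,\mathrm dt=\delta$ when $\alpha(t')>0$, and $\int_0^ae(t,t')\,\mathrm dt'=\delta$ when $\beta(t)>0$. By (6), we obtain:

$$I(a)=(D-\delta)\,\frac{f^2-1}2-\frac a2=0.$$

It remains to prove that $q$ is positive on $(0,\delta)$, negative on $(\delta,a)$ and positive on $(a,\infty)$. Set $\varepsilon=f-1$, so that $\varepsilon<5/12$.

*Labels $s\in(0,\delta)$.* Write $\varphi=\varphi(s)$ and $y=\Phi(s)$. We have $s\leq y\leq\varepsilon$ and $\alpha(s)=\varphi-(f-\varphi)y\geq0$. Since $D-s\geq7/6-y$, we get:

$$
q(s)=\varphi y+(D-s)\,\alpha(s)-\frac{1+\varphi^2}2\geq\frac\varphi6-y\Big(\frac76-y\Big)(f-\varphi)-\frac{(\varphi-1)^2}{2}.
$$

Both $y(7/6-y)$ and $(\varphi-1)/2$ are at most $5/16$. Hence $q(s)\geq1/6-5\varepsilon/16>0$.

*Labels $\delta+\sigma$ with $\sigma\in(0,\delta)$.* The contribution of $\mathcal B$ is non-positive by Lemma 3.4. Therefore:

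$$
q(\delta+\sigma)\leq\varphi(\sigma)\big(\varepsilon+\Phi(\sigma)\big)+D\beta(\delta+\sigma)-\frac{1+\varphi(\sigma)^2}2.
$$

Write $\varphi(\sigma)=1+\lambda\varepsilon$ with $\lambda\in[0,1]$. Since $|\varphi'|\leq f$ and $1/f\geq0.7$, we have $\delta-\sigma\geq0.7\lambda\varepsilon$. Thus $\Phi(\sigma)\leq\varepsilon-0.7\lambda\varepsilon$. By (3), we also have $D\beta(\delta+\sigma)\leq\lambda(1+\varepsilon)/2$. This gives:

$$
-q(\delta+\sigma)\geq1-2\varepsilon+\lambda\,(1.2\,\varepsilon-2\varepsilon^2-0.5)+1.2\,\lambda^2\varepsilon^2.
$$

The right-hand side is decreasing in $\varepsilon\geq0$. At $\varepsilon=0.42$ it is at least $0.16-0.35\lambda+0.21\lambda^2$. This polynomial is positive, as its discriminant is negative.

*Labels $t\geq2\delta$.* Here $q(t)=\Phi(\delta)+\Phi(t-\delta)-1=t-a$. ∎

### 3.4. Labelling an arbitrary strategy

*Proof of Point 2.* We may take $J=[0,T]$. By monotonicity of $R_e$, we may replace $\eta$ by $\eta\mathbb 1_J$. We set:

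$$
m=\int\eta,\qquad h(x)=\int_{x-D}^x\eta,\qquad g(x)=\int_x^{x+D}\eta.
$$

Let $\theta>0$ be such that $\delta/\theta$ is an integer. Below, the constants in $O(\theta)$ depend only on $c$ and $T$.

**Step 1: discretization.** Set $x_0=0$. For $1\leq j\leq m/\theta$, let $x_j$ be the smallest $x$ such that $\int_0^x\eta=j\theta$. We call these $x_j$ the *points*, and $(x_{j-1},x_j]$ the *cell* of $x_j$. Two distinct points are *neighbours* if their distance is at most $D$.

The number of left neighbours of $x_j$, multiplied by $\theta$, differs from $h(x_j)$ by at most $\theta$. The same holds for the right neighbours and $g(x_j)$.

**Step 2: labels.** We assign labels in $\{\theta,2\theta,\ldots\}$ in two passes of the classical first-fit colouring.

- Scan the points from left to right. Give each one the smallest label in $\{\theta,\ldots,\delta\}$ which none of its left neighbours carries. If there is no such label, skip the point.
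- Scan the skipped points from right to left. Give each one the smallest label greater than $\delta$ which none of its right neighbours carries.

Let $t_j$ be the label of $x_j$. Consecutive points are at distance at least $\theta$, so all labels are at most $\delta+D+\theta$. Let $n(t)$ be the number of points with label $t$. Let $P(t,t')$ be the number of pairs of neighbours $x_i<x_j$ with $(t_i,t_j)=(t,t')$.

Two points with the same label are at distance greater than $D$. So a point has at most one left neighbour and one right neighbour with a given label, and:

$$P(t,t')\leq\min(n(t),n(t')).\tag{7}$$

If $t<t'$ and $t\leq\delta$, every point with label $t'$ has a left neighbour with label $t$. If $\delta<t'<t$, every point with label $t$ has a right neighbour with label $t'$. Hence:

$$P(t,t')=n(t\vee t')\qquad\text{for }(t,t')\in\mathcal A.\tag{8}$$

For $t\neq t'$, one of $(t,t')$ and $(t',t)$ belongs to $\mathcal A$. Thus (7) and (8) imply that $n$ is non-increasing.

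**Step 3: the test function.** Let $v=\psi(t_j)$ on the cell of $x_j$, and $v=0$ outside the cells. If $x_i$ is a left neighbour of $x_j$ other than the leftmost one, then $\mathrm k=1$ on the product of their cells. Since $R_e(\eta)\leq1$, inequality (2) gives:

$$
\theta^2\sum_{t,t'}P(t,t')\,\psi(t)\psi(t')-\frac\theta2\sum_tn(t)\,\psi(t)^2\leq O(\theta). \tag{9}
$$

**Step 4: counting the vaccine.** The intervals $[x_j-D,x_j]$ with $t_j=t'$ are disjoint and lie in $[-D,T]$. The integral of $1-\eta$ over each of them is $D-h(x_j)$. Its integral over $[-D,T]$ is $V=T+D-m$. The same argument applies to the intervals $[x_j,x_j+D]$. We obtain:

$$
(D-\theta)\,n(t')-\theta\sum_tP(t,t')\leq V\qquad\text{and}\qquad(D-\theta)\,n(t)-\theta\sum_{t'}P(t,t')\leq V.
$$

Multiply these inequalities by $\theta\alpha(t')$ and $\theta\beta(t)$ respectively, sum over the labels, and add (9). Using (6) and $\theta\sum_tn(t)=m+O(\theta)$, we get:

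$$
\theta^2\sum_{t,t'}PX+\theta\sum_tn\Big[D(\alpha+\beta)-\frac{1+\psi^2}2\Big]\leq\frac{(f^2-1)V-m}{2}+O(\theta). \tag{10}
$$

**Step 5: conclusion.** By (7), (8) and Lemma 3.4, we have for every pair of labels:

$$PX=n(t\vee t')\,eX+\big|P-n(t\vee t')\,e\big|\,|X|.$$

Insert this in (10), and group the terms $n(t\vee t')\,eX$ according to the largest label. The functions involved are piecewise Lipschitz, and $\delta$ is a multiple of $\theta$. So the total coefficient of $n(t)$ is $I(t)-I(t-\theta)+O(\theta^2)$. Summing by parts gives:

$$
\sum_t\big(n(t)-n(t+\theta)\big)I(t)+\theta^2\sum_{t,t'}\big|P-n(t\vee t')\,e\big|\,|X|\leq\frac{(1-c)(T+D)-m}{2c}+O(\theta). \tag{11}
$$

The left-hand side is non-negative, by Lemma 3.5 and because $n$ is non-increasing. Let $\theta$ go to $0$ to conclude. ∎

### 3.5. Uniqueness

*Proof of Point 3.* Let $\eta$ be as in the statement, and let $L>2D$ be one of its periods. Define $h$ and $g$ as above. They are periodic and $1$-Lipschitz.

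**Step 1: the law of $(h,g)$.** Let $U$ be uniform on $[0,a]$. We claim that, under the probability measure proportional to $\eta(x)\,\mathrm dx$ on a period:

$$(h,g)\ \text{ has the law of }\ \big(\max(\delta,U),\ \max(\delta,a-U)\big).\tag{12}$$

Apply Section 3.4 to $\eta\mathbb 1_{[0,T]}$ and let $T\to\infty$. Choose $\theta=\theta_T\to0$ so that the error in (11) is at most $1$. Since $m=(1-c)T+O(1)$, both sums in (11) remain bounded.

The function $n/T$, seen as a step function, is bounded and has bounded support. Its integral tends to $1-c=a/p$. By Lemma 3.5 and the bound on the first sum in (11), its variation tends to $0$ on every closed interval avoiding $0$ and $a$. Hence:

$$n/T\longrightarrow p^{-1}\mathbb 1_{(0,a)}\quad\text{in }L^1.\tag{13}$$

The quantity $|P-n(t\vee t')e|/T$ is bounded and vanishes on $\mathcal A$. Outside $\mathcal A$, the function $X$ is piecewise continuous and a.e. non-zero. The bound on the second sum in (11) thus gives $\theta^2\sum|P-n(t\vee t')e|=o(T)$. With (13), this becomes:

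$$
\theta^2\sum_{t,t'}\big|P(t,t')-n(t')\,\mathbb 1_{\{t<a\}}\,e(t,t')\big|=o(T).
$$

A point has zero or one left neighbour with label $t$. So the summand counts the points with label $t'$ for which this number differs from $\mathbb 1_{\{t<a\}}e(t,t')$. The truncation changes $h$ and $g$ only near the ends of $[0,T]$. We deduce the first estimate below, and the second follows in the same way:

$$
\theta\sum_j\Big|h(x_j)-\int_0^ae(t,t_j)\,\mathrm dt\Big|=o(T),\qquad\theta\sum_j\Big|g(x_j)-\int_0^ae(t_j,t')\,\mathrm dt'\Big|=o(T).
$$

If the label $t_j<a$ stands for the position $u$, the two integrals are $\max(\delta,u)$ and $\max(\delta,a-u)$. By (13), the labels are asymptotically uniform on $(0,a)$. Finally, replacing $h$ or $g$ by its value at $x_j$ on each cell creates an error at most $\theta T$ in $L^1(\eta\,\mathrm dx)$. This proves (12).

**Step 2: the strategy is a union of blocks.** Set $\zeta=\eta\mathbb 1_{\{h=\delta\}}$ and $\zeta'=\eta\mathbb 1_{\{g=\delta\}}$. By (12), each has integral $\delta L/p$ over a period. Since $a>2\delta$, we also have $\zeta\zeta'=0$ a.e.

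Let $z$ be the last point of $\{h=\delta\}$ in $[x,x+D]$, if there is one. Then:

$$\int_x^{x+D}\zeta=\int_x^z\zeta\leq\int_x^z\eta\leq h(z)=\delta.\tag{14}$$

If there is none, the first integral vanishes. On the other hand, Fubini's theorem gives:

$$
\int_0^L(1-\eta(x))\Big(\int_x^{x+D}\zeta\Big)\mathrm dx=\int_0^L\zeta\,(D-h)=\frac{w\delta L}p=\delta\int_0^L(1-\eta).
$$

By continuity, equality holds throughout (14) for every $x$ in the closed support $Z$ of the measure $(1-\eta)\,\mathrm dx$. In words, the first $\delta$ units of $\eta$-mass after a point of $Z$ belong to $\zeta$. By symmetry, the last $\delta$ units before a point of $Z$ belong to $\zeta'$.

Since $\zeta\zeta'=0$, the $\eta$-mass between two points of $Z$ is either $0$ or at least $2\delta$. So a primitive of $\eta$ takes only countably many values on $Z$, and $\eta=0$ a.e. on $Z$. Outside $Z$, we have $\eta=1$ a.e. Hence $\eta$ is the indicator of a union of blocks, each of length at least $2\delta$.

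**Step 3: the lengths.** Let $(x,x+b)$ be a block. By Step 2 and continuity, $h=\delta$ on $[x,x+\delta]$. Since $h'=\eta-\eta(\cdot-D)$, we get $\eta=1$ a.e. on $[x-D,x-w]$. The equality $h(x+\delta)=\delta$ gives $\eta=0$ a.e. on $[x-w,x]$. Thus every cordon has width $w$.

By (12) and continuity, $\min(b,D)\leq h(x+b)\leq a$. As $a<D$, we get $b\leq a$. The mean of $\eta$ is $a/(a+w)$, so every block has length $a$. ∎

## 4. Optimal vaccination on regular graphs

Let $A$ be the adjacency matrix of a finite, simple, connected, $d$-regular graph with $N$ nodes, where $d\geq2$. Both results of this section rely on the following form of the eigenvalue equation, where $1/0=\infty$ and $1/\infty=0$.

**Lemma 4.1.** *If $R_e(\eta)=\ell>0$, there are ratios $r_{ij}\in[0,\infty]$, indexed by the oriented edges, such that:*

$$r_{ji}=1/r_{ij}\qquad\text{and}\qquad\eta_i=\ell/s_i,\quad\text{where}\quad s_i=\sum_{j\sim i}r_{ij}\geq\ell.$$

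*Proof.* If $\eta$ is positive, take $r_{ij}=u_j/u_i$, where $u$ is the Perron vector of $\mathrm{Diag}(\eta)A$. The general case follows from the continuity of $R_e$ and the compactness of $[0,\infty]$. ∎

### 4.1. Perfect codes are optimal

**Theorem 4.2 (Perfect codes).** *If $R_e(\eta)=\ell\in(0,d)$, then:*

$$C(\eta)\geq\frac{(d-\ell)(\ell+1)}{d(d+1)}.\tag{15}$$

*Equality holds if and only if $\ell\geq d-1$ and there is a perfect code $S$ such that $\eta=\ell(\ell-d+1)/d$ on $S$ and $\eta=1$ outside $S$.*

*Example 4.3 (Lattices).* If the graph has a perfect code, then for $c\in[0,1/(d+1)]$:

$$R_{e\star}(c)=\frac{d-1+\sqrt{(d+1)^2-4d(d+1)\,c}}2.$$

This applies with $d=2n$ to the torus $(\mathbb Z/M\mathbb Z)^n$, whenever $2n+1$ divides $M$. A perfect code is given by $x_1+2x_2+\cdots+nx_n\equiv0$ modulo $2n+1$; see Golomb and Welch [7].

*Proof of Theorem 4.2.* Set $\kappa=d-\ell$ and $\gamma=\kappa^2/(d+1)$. We use two functions on $[0,\infty]$:

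$$
H(r)=\begin{cases}r-1&\text{if }r\leq1,\\1-1/r&\text{if }r\geq1,\end{cases}\qquad\text{and}\qquad\omega(r)=\ell\,\frac{(1-r)^2}r.
$$

The function $H$ is concave. We have $H(1/r)=-H(r)$ and $\omega(1/r)=\omega(r)$. Give node $i$ the charge:

$$E_i=d^2(1-\eta_i)-\ell\kappa-\ell\sum_{j\sim i}H(r_{ij}).$$

The mean charge is $d^2C(\eta)-\ell\kappa$, and (15) says that it is at least $\gamma$. Whenever $r_{ij}>1$, let $i$ send the amount $\min(\gamma,\omega(r_{ij}))$ to $j$. We prove that every node ends with at least $\gamma$.

Call $i$ *high* if $s_i\geq d$. Jensen's inequality gives $\sum_jH(r_{ij})\leq d-d^2/s_i$. Thus $E_i\geq\kappa^2=(d+1)\gamma$. The node sends at most $d\gamma$, so it keeps at least $\gamma$.

Call $i$ *low* if $s_i<d$. Then:

$$E_i=b_i+\sum_{j:\,r_{ij}>1}\omega(r_{ij}),\qquad\text{where}\quad b_i=\frac{(s_i-\ell)(d^2-\ell s_i)}{s_i}\geq0.$$

So the node keeps at least $b_i$ after sending. The function $\omega\mathbb 1_{[0,1]}$ is convex, and Jensen's inequality gives:

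$$\sum_{j:\,r_{ij}<1}\omega(r_{ij})\geq\frac{\ell\,(d-s_i)^2}{s_i}=\kappa^2-b_i.\tag{16}$$

The node therefore receives at least $\min(\gamma,\kappa^2-b_i)$. It ends with at least $\min(b_i+\gamma,\kappa^2)\geq\gamma$. This proves (15).

Suppose now that equality holds, so that every node ends with exactly $\gamma$. At a high node, all the ratios exceed $1$. They are equal, by the case of equality in Jensen's inequality.

At a low node, we have $b_i=0$, so $s_i=\ell$ and $\eta_i=1$. We also have $\omega(r_{ij})\leq\gamma$ whenever $r_{ij}>1$. The node receives exactly $\gamma$, although the sum in (16) is greater than $\gamma$. So it has exactly one neighbour $j$ with $r_{ij}<1$, and $\omega(r_{ij})>\gamma$ for this neighbour. Since $r_{ji}>1$ and $\omega(r_{ji})>\gamma$, the node $j$ is high.

It follows that the high nodes form a perfect code $S$, and that the ratios between low nodes equal $1$. The ratio from a low node to its high neighbour is then $\ell-d+1$, which must be non-negative. This gives $\eta=\ell(\ell-d+1)/d$ on $S$.

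Conversely, for this strategy, let $v=d/\ell$ on $S$ and $v=1$ elsewhere. Then $A(\eta v)=\ell v$, so $R_e(\eta)=\ell$. Since $|S|=N/(d+1)$, equality holds in (15). ∎

### 4.2. The Pareto frontier of the cycle

**Theorem 4.4 (The cycle graph).** *Consider the cycle with $N$ nodes, where $6$ divides $N$. We have:*

$$
R_{e\star}(c)=\begin{cases}\big(1+\sqrt{9-24c}\,\big)/2&\text{for }0\leq c\leq1/3,\\[2pt] \sqrt{2-3c}&\text{for }1/3\leq c\leq2/5,\\[2pt] 2\sqrt{1-2c}&\text{for }2/5\leq c\leq1/2.\end{cases}
$$

*Up to rotation, the Pareto optimal strategies with cost $c$ are the following.*

1. *For $0<c\leq1/3$: the periodic pattern $(1,1,1-3c)$.*
2. *For $1/3<c<2/5$: the concatenations of the patterns $(1,2-3c,0)$ and $(2-3c,1,0)$.*
3. *For $2/5<c<1/2$: the strategies with $\eta_{2i}=1$ and $\eta_{2i-1}+\eta_{2i+1}=2-4c$ for all $i$.*

*Remark 4.5 (Optimal cordons sanitaires).* No optimal strategy is disconnecting for $c<1/3$. For $c\in[1/3,2/5]$, the pattern $(1,2-3c,0)$ is an optimal *cordon sanitaire*. If $12$ divides $N$, so is the pattern $(1,2-4c,1,0)$ for $c\in[2/5,1/2]$. At $c=1/4$ the optimal loss is $(1+\sqrt3)/2$, in agreement with the numerical value $1.37$ in [5].

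*Proof of Theorem 4.4.* Theorem 4.2 settles the losses $\ell\in[1,2)$, and we know that $c_\star=1/2$. So let $R_e(\eta)=\ell\in(0,1)$, and set:

$$
m=\max\Big(\frac12+\frac{\ell^2}8,\ \frac{1+\ell^2}3\Big),\qquad u=2m-1,\qquad b=\frac{\ell\,(1-3m/2)}{1-\ell^2}.
$$

The two terms in the maximum are equal for $\ell^2=4/5$. We have $\ell^2/4\leq u<1/3$ and $0<b\leq\ell/2$. We shall prove that the mean of $\eta$ is at most $m$.

Define a continuous function on $[0,\infty]$, which satisfies $\Psi(1/r)=-\Psi(r)$, by:

$$
\Psi(r)=\begin{cases}ur/\ell-m/2&\text{if }r\leq\ell,\\ b\,(r-1/r)&\text{if }\ell\leq r\leq1/\ell,\\ m/2-u/(\ell r)&\text{if }r\geq1/\ell.\end{cases}
$$

Set $F(r,r')=\ell/(r+r')+\Psi(r)+\Psi(r')$. By Lemma 4.1, we have $\sum_i\eta_i=\sum_iF(r_{i,i-1},r_{i,i+1})$. It is enough to prove that $F(r,r')\leq m$ for $r\leq r'$ and $r+r'\geq\ell$.

*(a) Case $r'\leq\ell$.* With $y=(r+r')/\ell\in[1,2]$, we have $F=1/y+uy-m$. This is convex in $y$, equal to $m$ at $y=1$, and smaller at $y=2$. So $F\leq m$, with equality only if $r+r'=\ell$.

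*(b) Case $r\geq1/\ell$.* We have:

$$\frac\ell{r+r'}\leq\frac\ell4\Big(\frac1r+\frac1{r'}\Big)\leq\frac u\ell\Big(\frac1r+\frac1{r'}\Big).$$

So $F\leq m$. Equality requires $r=r'$, and also $r=\infty$ if $\ell^2>4/5$.

*(c) Case $\ell\leq r<1/\ell$.* On $[\ell,1/\ell]$, replace $\Psi(r)$ by its upper bound $b(r-\ell)$, which agrees with $\Psi$ at $1/\ell$. The resulting function $\widetilde F\geq F$ is convex in each variable on this interval. We have $\widetilde F(\ell,\ell)=1/2<m$. For $r'\geq1/\ell$ and $z=\ell/r'$, we have:

$$\widetilde F(\ell,r')\leq\frac m2+\frac z{1+z}-\frac z4\leq\frac m2+\frac14<m.$$

Together with (b), convexity gives $F<m$.

*(d) Case $r<\ell<r'$.* The function $F(\cdot,r')$ is convex on $[0,\ell]$, and $F(\ell,r')<m$ by (c). So we only need to consider $r=0$. On $[\ell,1/\ell]$, the function $F(0,r')=(\ell-b)/r'+br'-m/2$ is strictly convex, with end values $m$ and $1+\ell^2-2m\leq m$. On $[1/\ell,\infty]$, it is affine in $1/r'$ and vanishes at infinity. So $F\leq m$, with equality only if $(r,r')=(0,1/\ell)$ and $\ell^2\geq4/5$.

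This proves the bound. The periodic patterns $(1,\ell^2/4)$ and $(1,\ell^2,0)$ both have loss $\ell$, and one of them has mean $m$. This gives the formula for $R_{e\star}$.

For an optimal strategy, every node is in one of the equality cases (a), (b) or (d).

If $\ell^2<4/5$, case (d) does not occur, and the relation $r_{ji}=1/r_{ij}$ forces (a) and (b) to alternate. A node of type (a) with ratios $r,r'$ has $\eta=1$. Its neighbours have values $\ell r/2$ and $\ell r'/2$, whose sum is $\ell^2/2=2-4c$. Conversely, any such strategy has loss $\ell$, with an eigenvector taking alternately the values $1$ and $2/\ell$.

If $\ell^2>4/5$, the nodes of type (b) have infinite ratios and $\eta=0$. A positive ratio at a node of type (a) must then point to a node of type (d), and so equals $\ell$. The nodes of types (a) and (d) thus come in pairs, with values $1$ and $\ell^2=2-3c$, separated by single zeros. Conversely, any such strategy has loss $\ell$. ∎

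## 5. Higher dimension and sphere packings

As $R_0\to\infty$, formula (1) shows that the non-vaccinated fraction can be twice as large as under uniform vaccination. We identify this factor in $\mathbb R^n$. Let $\Theta_n$ be the maximal density of a packing of equal balls. The argument is a direct use of Turán's theorem, in the spirit of Motzkin and Straus [9]. See Sütő [10] for the corresponding picture for penetrable spheres.

**Proposition 5.1.** *Let $\mathrm k(x,y)$ be a non-increasing function of $|x-y|$ on $\mathbb R^n$, with $R_0=\int\mathrm k(0,y)\,\mathrm dy\in(0,\infty)$. For every $\eta\in\Delta$, we have:*

$$\limsup_{T\to\infty}\frac1{T^n}\int_{[0,T]^n}\eta\leq2^n\,\Theta_n\,\frac{R_e(\eta)}{R_0}.$$

*For $\mathrm k(x,y)=\mathbb 1_{\{|x-y|\leq1\}}$, the constant $2^n\Theta_n$ is sharp as $R_e(\eta)\to0$.*

*Proof.* Write $\mathrm k(x,y)=\int\mathbb 1_{\{|x-y|\leq r\}}\,\pi(\mathrm dr)$ a.e. Then $R_0=\int|B_r|\,\pi(\mathrm dr)$, where $B_r$ is a ball of radius $r$. Let $Q=[0,T]^n$, and let $N_r$ be the largest number of points of $Q$ with mutual distances greater than $r$.

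By Turán's theorem, among any $M$ points of $Q$, at least $M^2/(2N_r)-M/2$ pairs are within distance $r$. Apply this to independent points with density proportional to $\eta\mathbb 1_Q$, and let $M\to\infty$. Two such points are within distance $r$ with probability at least $1/N_r$. Inequality (2) with $v=\mathbb 1_Q$ then gives:

$$R_e(\eta)\geq\Big(\int_Q\eta\Big)\int\frac{\pi(\mathrm dr)}{N_r}.$$

Since $N_r/T^n\to2^n\Theta_n/|B_r|$, Fatou's lemma gives the bound.

For sharpness, let $\varepsilon\leq1/2$, and take a periodic packing of balls of diameter $1+2\varepsilon$ with density $\Theta$ close to $\Theta_n$. Vaccinate everyone outside the concentric balls of radius $\varepsilon$. This *cordon sanitaire* has loss $\varepsilon^nR_0$, and its non-vaccinated fraction is $2^n\Theta\,\varepsilon^n/(1+2\varepsilon)^n$. Let $\varepsilon$ go to $0$. ∎

In the plane, the factor is $2\pi/\sqrt3\approx3.63$. It is approached by leaving small non-vaccinated discs on a triangular lattice. The exact Pareto frontier in the plane remains open, as does the optimality of periodic cordons on the line for $c<1/2$.
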